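\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lp}[1]{\lVert #1\rVert_{L^p}}

\title{Private Stochastic Convex Optimization:\\ A Short Proof for Non-smooth Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arora, Marinov and Ullah gave a linear-time private algorithm for non-smooth stochastic convex optimization with $n$ samples and privacy parameter $\epsilon\le 1/(2\sqrt n)$. We give a short, self-contained proof of their main theorem. Privacy follows from one central moment of one likelihood ratio, with no amplification theorem, composition theorem or truncation of the noise. The proof also shows that the algorithm, with its parameters unchanged, is $(\epsilon,\delta)$-differentially private. The original guarantee was $(4\epsilon(\sqrt{\log(1/\delta')}+2),\,\delta+\delta'+2e^{-n/16})$.
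\end{abstract}

\section{Introduction}
\label{sec:intro}

A model trained on personal records can leak those records. Differential privacy limits the leakage by requiring that no single record have much influence on the distribution of the model. The usual way to meet this requirement is to add noise to stochastic gradient descent (SGD). The resulting algorithms are short, but their privacy proofs tend to be long, because they must account for the random order in which the records are used.

We consider stochastic convex optimization. Given $n$ independent samples from an unknown distribution $\cD$, the task is to approximately solve
\begin{equation}
\label{eq:problem}
\min_{w\in\cW} F(w),\qquad F(w)=\E_{z\sim\cD}[f(w,z)],
\end{equation}
where each $f(\cdot,z)$ is convex and Lipschitz but need not be smooth. \citet{AMU20} proposed a version of noisy SGD for Problem~\ref{eq:problem} that samples with replacement, ignores the gradient of any record it has already seen, and stops once it has seen half of the records. Their main theorem bounds its privacy loss and excess risk when $\epsilon\le1/(2\sqrt n)$.

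We reprove that theorem for the same algorithm, step size, noise level and range of parameters (Theorem~\ref{thm:main}). Instead of bounding the privacy loss of each step and composing, we compare the entire run with a reference run that never touches the record being protected. That record enters at most one step, so the likelihood ratio of the two runs has the form
\[
Z=1+\frac1n\sum_j(\Lambda_j-1),
\]
where $\Lambda_j$ is the likelihood ratio of a single Gaussian shift. One integration by parts bounds the $L^p$ norm of $Z-1$, even though the shifts are chosen adaptively. Markov's inequality with $p=1+2\log(1/\delta)$ then gives privacy.

\section{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Lp{X}=(\E|X|^p)^{1/p}$ for a real random variable $X$. Logarithms are natural. The set $\cW\subset\R^d$ is closed and convex with diameter at most $D$, the Euclidean projection onto it is $\Pi$, and $w^*$ minimizes $F$ on $\cW$. For each $z$ in the sample space $\cZ$, the loss $f(\cdot,z)$ is convex and $L$-Lipschitz. As in \citet{AMU20}, $\nabla f(w,z)$ denotes a subgradient in $w$ with $\|\nabla f(w,z)\|\le L$; we fix a measurable choice of it.

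\subsection{Gaussian likelihood ratios}

For $v\in\R^d$, the density of $\cN(v,I)$ with respect to $\cN(0,I)$ at the point $g$ is
\[
\Lambda(v,g)=\exp\bigl(\ip vg-\tfrac12\|v\|^2\bigr).
\]
We use two elementary identities for $g\sim\cN(0,I)$:
\begin{equation}
\label{eq:gauss}
\Lp{\Lambda(v,g)}^2=e^{(p-1)\|v\|^2},
\qquad
\E[\ip vg\,\psi(g)]=\E\ip{v}{\nabla\psi(g)}.
\end{equation}
The first follows by completing the square. The second is integration by parts, and holds for continuously differentiable $\psi$ when $\psi$ and $\nabla\psi$ grow at most exponentially.

\subsection{Differential privacy}

\begin{definition}[\citealp{DMNS06,DKMMN06}]
A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private, or $(\epsilon,\delta)$-DP, if
\[
\mathbb P(\mathcal A(S)\in A)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in A)+\delta
\]
for every measurable set $A$ and all $S,S'\in\cZ^n$ that differ in one entry.
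\end{definition}

\section{Related Work}

\citet{BST14} analyzed noisy SGD for private empirical risk minimization, and \citet{BFTT19} determined the optimal excess population risk. \citet{FKT20} attained it in linear time for smooth losses. For non-smooth losses, \citet{BFGT20} attained it with $n^2$ gradient computations, and \citet{AFKT21} and \citet{KLL21} gave subquadratic algorithms. These results allow larger $\epsilon$ but concern other algorithms. The work that bears on our proof falls into four groups.

\paragraph{Subsampling and composition.}
\citet{AMU20} start from the guarantee of the Gaussian mechanism and amplify it by subsampling at each step. They compose the steps through a Kullback--Leibler bound and Azuma's inequality, and control the number of steps with McDiarmid's inequality. Their utility proof uses a regret bound for mirror descent and a stopping-time argument. We use none of their lemmas.

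\paragraph{Amplification by shuffling.}
\citet{EFMRTT19} analyzed adaptive algorithms on shuffled data by swapping the protected record into a random position. \citet{BKMTT20} used a variant in which the replacement happens only with some probability. Lemma~\ref{lem:order} is an instance of this device. Both papers go on to bound the posterior distribution of the position and apply advanced composition. \citet{FMT21} gave a simpler analysis through ``clones'' and applied it to SGD without replacement. Theirs is the simplest earlier route we know to a guarantee of the kind proved here, and we compare with it in Section~\ref{sec:other}.

\paragraph{Averages of likelihood ratios.}
For a fixed local randomizer, \citet{BBGN19} bounded the privacy profile of shuffling through the positive part of a sum of independent likelihood-ratio terms. \citet{TL26} studied that bound asymptotically, including for Gaussian noise. Random allocation, in which each record picks its step independently, reduces to a pair of distributions whose likelihood ratio, for Gaussian noise, is an average of independent lognormal variables \citep{Chua25,FS25,FS26}. The closest calculation to ours is that of \citet{EvD26}, who use the variance of this average to bound total variation. Inequality~\eqref{eq:moment} below extends that variance formula, as an upper bound, to all $p\ge2$ and to adaptive shifts. Higher central moments of likelihood ratios appear in the analysis of subsampling by \citet{WBK19}.

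\paragraph{Moment inequalities.}
Lemma~\ref{lem:step} is classical in substance. It can be deduced from the hypercontractive inequality of \citet{Nelson73}. We prove it directly by differentiating an $L^p$ norm, as is done for the moment bounds on stochastic integrals of \citet{Zakai67}. Our contribution is to observe that this inequality and the replacement device together make up a complete privacy proof.

\section{Algorithm and Utility Analysis}

Algorithm~\ref{alg:sgd} restates the algorithm of \citet{AMU20}. It draws independent uniform indices $y_1,y_2,\ldots$ from $[n]$. Step $t$ is \emph{fresh} if $y_t\notin\{y_1,\dots,y_{t-1}\}$. The run ends after $m=\lfloor n/2\rfloor+1$ fresh steps, whose times we denote by $t_1<\dots<t_m=\tau$. Throughout, $n\ge16$, so that
\[
\frac n2\le m\le\frac{9n}{16}.
\]
The output is the average of the iterates at the fresh steps.\footnote{The original pseudo-code writes this average as a sum over a set $F_\tau$. That symbol denotes the indices seen, and also, in the original utility proof, the times at which they were first seen. The average is over the times.}

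\begin{algorithm}[h]
\caption{Private SGD \citep{AMU20}}
\label{alg:sgd}
\begin{algorithmic}[1]
\REQUIRE data $S=(z_1,\dots,z_n)$, fixed $w_1\in\cW$, step size $\eta$, noise level $\sigma$
\FOR{$t=1,2,\dots$ until $m$ fresh steps have been taken}
\STATE Draw $y_t$ uniformly from $[n]$ and $\xi_t\sim\cN(0,\sigma^2I)$, independently
\STATE Set $G_t=\nabla f(w_t,z_{y_t})+\xi_t$ if step $t$ is fresh, and $G_t=\xi_t$ otherwise
\STATE $w_{t+1}=\Pi(w_t-\eta G_t)$
\ENDFOR
\ENSURE $\hat w=\frac1m\sum_{j=1}^m w_{t_j}$
\end{algorithmic}
\end{algorithm}

Once the indices are fixed, utility is the standard calculation for projected SGD \citep[see, e.g.,][]{NJLS09}.

\begin{theorem}
\label{thm:utility}
Let $K=L+\sigma\sqrt d$ and $\eta=D/(K\sqrt n)$. If $S\sim\cD^n$, then $\E[F(\hat w)]-F(w^*)\le 2DK/\sqrt n$.
\end{theorem}

\begin{proof}
Condition on the index sequence, which fixes $\tau$ and the fresh times. Since $\Pi$ is non-expansive,
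\[
2\eta\ip{G_t}{w_t-w^*}\le\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2+\eta^2\|G_t\|^2 .
\]
The noise $\xi_t$ is centered and independent of $(w_t,S)$. Hence $\E\|G_t\|^2\le L^2+\sigma^2d\le K^2$, and the inner product has mean zero at a step that is not fresh. At a fresh step, $z_{y_t}$ is independent of $w_t$, so by convexity the inner product has mean at least $\E[F(w_t)]-F(w^*)$. Sum over $t\le\tau$, use the convexity of $F$, and average over the indices:
\[
m\bigl(\E[F(\hat w)]-F(w^*)\bigr)\le\frac{D^2}{2\eta}+\frac{\eta K^2}{2}\,\E[\tau].
\]
Before any step of the run, at most $n/2$ indices have been seen. The expected wait for each fresh step is therefore at most $2$, and $\E[\tau]\le2m$. Dividing by $m\ge n/2$ gives the bound $D^2/(\eta n)+\eta K^2=2DK/\sqrt n$.
\end{proof}

\section{Privacy Proof}

\begin{theorem}
\label{thm:privacy}
Let $n\ge16$, $0<\epsilon\le\frac1{2\sqrt n}$ and $0<\delta\le1$. With $\sigma=\frac{8L\sqrt{\log(1/\delta)}}{\sqrt n\,\epsilon}$ and any step size, Algorithm~\ref{alg:sgd} is $(\epsilon,\delta)$-DP.
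\end{theorem}

We need two lemmas. The first separates the position of the $n$th record from the rest of the sampling.

\begin{lemma}
\label{lem:order}
The fresh times and the indices used at those times can be generated as follows. Draw independently the times $(t_1,\dots,t_m)$, a uniform tuple $(i_1,\dots,i_m)$ of distinct elements of $[n-1]$, and a uniform $J\in[n]$. Set $y_{t_j}=n$ if $j=J$, and $y_{t_j}=i_j$ otherwise.
\end{lemma}

\begin{proof}
Relabeling $[n]$ preserves the law of the index sequence and does not move the fresh times. So, given these times, $(y_{t_1},\dots,y_{t_m})$ is a uniform tuple of distinct elements of $[n]$. The procedure also produces a uniform tuple, since every tuple arises from exactly $n-m$ choices of $(i_1,\dots,i_m,J)$. Indeed, a tuple that omits $n$ leaves only $J>m$ to be chosen, and a tuple that contains $n$ leaves only the overwritten entry $i_J$, which has $(n-1)-(m-1)$ possible values.
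\end{proof}

The second bounds the effect on an $L^p$ norm of adding one centered likelihood ratio.

\begin{lemma}
\label{lem:step}
Let $p\ge2$, let $X\in L^p$, and let $v$ be a random vector with $\|v\|\le\mu$. If $g\sim\cN(0,I)$ is independent of $(X,v)$, then
\[
\Lp{X+\Lambda(v,g)-1}^2\le\Lp{X}^2+e^{(p-1)\mu^2}-1 .
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$ put $\Lambda_s=\Lambda(sv,g)$, $X_s=X+\Lambda_s-1$ and $h(s)=\E[\phi(X_s)]$, where $\phi(x)=|x|^p$. We may assume that $v$ is not almost surely zero, so that $h(s)>0$ for $s>0$. The bound $\Lambda_s\le e^{\mu\|g\|}$ justifies differentiating under the expectation. Integrating by parts in $g$ as in \eqref{eq:gauss}, with $\psi=\phi'(X_s)\Lambda_s$ and $\nabla_g\Lambda_s=s\Lambda_sv$, we get
\[
h'(s)=\E\bigl[\phi'(X_s)\Lambda_s\bigl(\ip vg-s\|v\|^2\bigr)\bigr]
=s\,\E\bigl[\|v\|^2\phi''(X_s)\Lambda_s^2\bigr].
\]
Since $\phi''(x)=p(p-1)|x|^{p-2}$, H\"older's inequality gives $h'(s)\le p(p-1)\mu^2s\,h(s)^{1-2/p}\Lp{\Lambda_s}^2$. By the first identity in \eqref{eq:gauss},
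\[
\frac{d}{ds}\,h(s)^{2/p}\le2(p-1)\mu^2s\,e^{(p-1)\mu^2s^2}=\frac{d}{ds}\,e^{(p-1)\mu^2s^2}.
\]
Integrate from $0$ to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
By symmetry, let $S$ and $S'$ differ in the $n$th entry, and sample as in Lemma~\ref{lem:order}. With shared randomness, the two runs coincide unless $J\le m$. This event has probability $m/n\le9/16<e^{-1/2}$, which settles the case $\delta\ge e^{-1/2}$. We may therefore assume that $p:=1+2\log(1/\delta)\ge2$.

Fix the times $(t_j)$ and the tuple $(i_j)$. Their law does not depend on the data, so it suffices to prove the privacy inequality conditionally on them. Let $P$ and $P'$ be the conditional laws of the transcript $(G_1,\dots,G_\tau)$ on $S$ and $S'$. Each $w_t$ is a function of $G_1,\dots,G_{t-1}$, and $\hat w$ is a function of the transcript. These functions do not involve the data, so it suffices to compare $P$ with $P'$.

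\emph{The likelihood ratio.} Let $R$ be the law of the transcript given $J>m$. It is the same for $S$ and $S'$. Expectations and $L^p$ norms below are under $R$. Define the following functions of the transcript:
\[
g_j=\frac{G_{t_j}-\nabla f(w_{t_j},z_{i_j})}{\sigma},
\qquad
v_j=\frac{\nabla f(w_{t_j},z_n)-\nabla f(w_{t_j},z_{i_j})}{\sigma}.
\]
The density of $R$ is the product over $t$ of the Gaussian densities of $G_t$ given $G_1,\dots,G_{t-1}$. Taking $J=j\le m$ instead changes only the factor at time $t_j$, whose mean moves by $\sigma v_j$. This multiplies the density by $\Lambda(v_j,g_j)$. Averaging over $J$,
\[
Z:=\frac{dP}{dR}=1+\frac1n\sum_{j=1}^m\bigl(\Lambda(v_j,g_j)-1\bigr).
\]

\emph{Its central moment.} Under $R$, the vector $g_j$ is standard Gaussian and independent of $G_1,\dots,G_{t_j-1}$, which determine $v_j$ and the first $j-1$ terms of the sum. Also $\|v_j\|\le\mu:=2L/\sigma$. Applying Lemma~\ref{lem:step} to each partial sum in turn gives
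\begin{equation}
\label{eq:moment}
\Lp{Z-1}^2\le\frac m{n^2}\bigl(e^{(p-1)\mu^2}-1\bigr).
\end{equation}
Here $(p-1)\mu^2=n\epsilon^2/8\le1/32$. Since $e^x-1\le x/(1-x)$ for $0\le x<1$, the right side is at most $\frac9{16}\cdot\frac{32}{31}\cdot\frac{\epsilon^2}8=\frac9{124}\epsilon^2$. The same bound holds for $Z'=dP'/dR$.

\emph{Markov's inequality.} Put $U=(Z-1)-(1+\epsilon)(Z'-1)$. Since $\epsilon\le1/8$,
\[
\Lp{U}^2\le\Bigl(\frac{17}8\Bigr)^2\frac9{124}\,\epsilon^2\le\frac{\epsilon^2}3\le\frac{\epsilon^2}e .
\]
For every real $u$ we have $\max\{u-\epsilon,0\}\le\epsilon|u/\epsilon|^p$. Thus every measurable set $A$ of transcripts satisfies
\[
P(A)-e^\epsilon P'(A)\le P(A)-(1+\epsilon)P'(A)=\E\bigl[(U-\epsilon)\mathbf 1_A\bigr]
\le\epsilon\,\E|U/\epsilon|^p\le\epsilon\,e^{-p/2}\le\delta. \qedhere
\]
\end{proof}

The two theorems give the main theorem of \citet{AMU20}, which is the final assertion below.

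\begin{theorem}
\label{thm:main}
Suppose that $f(\cdot,z)$ is convex and $L$-Lipschitz for every $z\in\cZ$ and that $\cW$ has diameter at most $D$. Let $n\ge16$, $0<\epsilon\le\frac1{2\sqrt n}$ and $0<\delta\le1$. Run Algorithm~\ref{alg:sgd} with
\[
\sigma=\frac{8L\sqrt{\log(1/\delta)}}{\sqrt n\,\epsilon},
\qquad
\eta=\frac{D}{\sqrt n\,(L+\sigma\sqrt d)} .
\]
Then the algorithm is $(\epsilon,\delta)$-DP, and
\[
\E[F(\hat w)-F(w^*)]\le\frac{2LD}{\sqrt n}+\frac{16LD\sqrt{d\log(1/\delta)}}{\epsilon n}.
\]
In particular, it is $\bigl(4\epsilon(\sqrt{\log(1/\delta')}+2),\ \delta+\delta'+2e^{-n/16}\bigr)$-DP for every $0<\delta'\le1$, and its expected excess risk is at most $\frac{5LD}{\sqrt n}+\frac{20LD\sqrt{d\log(1/\delta)}}{\epsilon n}$.
\end{theorem}

\begin{proof}
Privacy is Theorem~\ref{thm:privacy}. The risk bound is Theorem~\ref{thm:utility} with the stated $\sigma$. The final assertion only enlarges the privacy parameters and the constants.
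\end{proof}

\begin{remark}
The conditions $\delta,\delta'\le1$ are implicit in the original statement, where they are needed for the square roots to be real. For a target of $(\bar\epsilon,\bar\delta)$-DP, \citet{AMU20} assume $\bar\delta\ge6e^{-n/16}$ and obtain a privacy term of order $LD\sqrt d\,\log(1/\bar\delta)/(\bar\epsilon n)$ in the risk. When $\bar\epsilon\le1/(2\sqrt n)$, Theorem~\ref{thm:main} replaces this logarithm by its square root and needs no lower bound on $\bar\delta$.
\end{remark}

\section{Other Approaches}
\label{sec:other}

Nothing in this section is used in the proof.

Given the fresh times, Algorithm~\ref{alg:sgd} is a partial pass over shuffled data. One can therefore obtain a similar guarantee by invoking the shuffling theorem of \citet{FMT21}, which then carries the difficulty. Written out, that route calibrates each Gaussian step as an approximately private randomizer, approximates it by a purely private one, decomposes the other records' outputs into clones, and compares two distributions of binomial counts. Passing through approximate privacy also costs an extra factor of $\sqrt{\log(1/\delta)}$, as \citet{FS25} point out. In the proof above, the exact formula for $Z$ and Lemma~\ref{lem:step} take the place of all these steps.

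One might instead bound the uncentered moments $\E[Z^\alpha]$, that is, the R\'enyi divergences of $P$ from $R$. The usual conversion to $(\epsilon,\delta)$-DP needs an order $\alpha\ge\log(1/\delta)/\epsilon$. But $Z\ge\Lambda(v_1,g_1)/n$, so when $\|v_1\|=\mu$ the divergence is at least $\alpha\mu^2/2-\frac{\alpha}{\alpha-1}\log n$. For fixed $\delta$ and $\epsilon=1/(2\sqrt n)$, this is $\Omega(\sqrt n)$. Centering lets us use an order of only $1+2\log(1/\delta)$, at which the lognormal tails are harmless.

Finally, a reader willing to quote hypercontractivity can skip the proof of Lemma~\ref{lem:step}. The Ornstein--Uhlenbeck operator $T_\rho$ with $\rho=(p-1)^{-1/2}$ is a contraction from Gaussian $L^2$ to Gaussian $L^p$ \citep{Nelson73}, and it maps $x+\Lambda(v/\rho,\cdot)-1$ to $x+\Lambda(v,\cdot)-1$. This is the lemma for deterministic $(X,v)$. The general case follows by conditioning and the triangle inequality in $L^{p/2}$.

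\section{Conclusion}

The main theorem of \citet{AMU20} follows from the standard SGD inequality, a counting argument and one Gaussian integration by parts. The same argument removes the parameter $\delta'$, the factor $4(\sqrt{\log(1/\delta')}+2)$ and the term $2e^{-n/16}$ from the privacy guarantee. The privacy proof uses the loss only through the bound $\|\nabla f\|\le L$, so it also applies to non-convex losses with bounded or clipped gradients. It remains valid if all the noisy gradients and the fresh times are released.

\end{document}
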